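# SMOOTHED COMPLEXITY OF SOLUTION PATHS IN CONVEX SECOND-ORDER CONE AND SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

*Abstract.* Differentiability theorems for conic programming describe the solution only until strict complementarity fails, and this can happen exponentially often along a line segment of data. We prove that the expected number of such failures is polynomial after a Gaussian perturbation of the data with standard deviation $\sigma$. The results hold for all symmetric cones, including products of second-order cones and semidefinite cones. For convex nonlinear programs, we perturb only the linear term of the objective and the constant term of the constraints, and we count KKT points in a given ball. The bound then depends on the radius of the ball and on derivative bounds. For affine constraints, normalized data and a linear or strictly convex quadratic objective, perturbing the constraint matrix as well removes the restriction to a ball. No constraint qualification is assumed. If the objective vector and the right-hand side move with bounded speed, the bound is $\sigma^{-2}$ times a polynomial in the dimensions, up to a factor logarithmic in $1/\sigma$ and, for a quadratic objective, in the norm of the inverse Hessian. This is a nonpolyhedral counterpart of the shadow bound of Spielman and Teng.

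*Keywords:* sensitivity; second-order cone programming; semidefinite programming; parametric programming; strict complementarity; smoothed analysis

*MSC 2020:* 90C31, 90C22, 90C20, 90C60

## 1. INTRODUCTION

Let $K$ be a symmetric cone. The main examples are products of half-lines, second-order cones $\{(z_{(1)};\bar z)\mid z_{(1)}\ge\|\bar z\|\}$ and cones of positive semidefinite matrices. To include equality constraints, put $\mathcal K=\{0\}^p\times K\subset\mathbb R^m$. We consider the convex program

$$\min_{x\in\mathbb R^n}\ f(x)+b^\top x\qquad\text{s.t.}\quad g(x)+a\in\mathcal K\tag{1.1}$$

and its quadratic case

$$\min_{x\in\mathbb R^n}\ b^\top x+\tfrac12x^\top Hx\qquad\text{s.t.}\quad Ax+a\in\mathcal K,\tag{1.2}$$

where $H\succeq0$. For second-order cones and $H\succ0$, problem (1.2) is the subproblem of the SQP-type method of Kato and Fukushima [11].

Zhao, Fu and Chen [20, Theorem 3.1] proved that a local solution of a quadratic second-order cone program is a differentiable function of the data. They assume MFCQ, a unique multiplier, a second-order sufficient condition and strict complementarity, and they consider sufficiently small changes of the data. Conditions of this kind are generic (see [2] for semidefinite programs). However, the exceptional data contain hypersurfaces, which a path of data cannot in general avoid. At a crossing, the ranks of the slack and the multiplier may change, and a new smooth piece of the solution path begins. We ask how many crossings there are.

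Mohammad-Nezhad and Terlaky [14] and Hauenstein et al. [10] showed that parametric linear second-order cone and semidefinite programs have finitely many transition points. Bellon et al. [4] classified the local behaviour of semidefinite solution paths. In the worst case the number of pieces is exponential, already for linear programs [15] and convex quadratic programs [9]. For linear programs, Spielman and Teng [18] proved that it becomes polynomial in expectation after a Gaussian perturbation of the constraints. This shadow bound underlies the smoothed analysis of the simplex method and has been sharpened several times; see [6], [3]. Kelner and Spielman [12] treated perturbations of the right-hand side, and Li and Singer [13] treated the Lasso path. All these paths are polyhedral. We know of no corresponding bound for products of second-order cones or for the semidefinite cone.

We prove such a bound. Call a parameter value *singular* if strict complementarity fails at some KKT point of the corresponding problem. Let $(A,b,a)$ have norm at most one, and let $(b,a)$ move along a line segment. Add to all $N=mn+m+n$ entries independent Gaussian variables of standard deviation $\sigma\le1$, drawn once for the whole segment. If $\mu I\preceq H\preceq I$ with $\mu>0$, or if $H=0$ and $\mu:=1$, then

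$$\mathbb E[\text{number of singular values}]\le N^{\kappa}\sigma^{-2}\log\frac N{\sigma\mu},$$

where $\kappa$ is an absolute constant. We also obtain a polynomial bound when $A$ moves. For (1.1) we obtain a bound with only $(b,a)$ perturbed, counting KKT points of bounded norm.

The proof pushes the singular data off their hypersurface by turning the zero spectral value into a slack or a multiplier. The data then move along straight lines, so the area element is a polynomial in the displacement, as in Steiner's formula. This bounds the area of the hypersurface by an integral of the sensitivity derivatives, which monotonicity controls. Comparing a number of breakpoints with a total length is an idea from the polyhedral analyses [12], [6]. The use of monotonicity is related to the bounded variation of monotone maps [1].

Section 2 collects the tools. Section 3 treats (1.1), and Section 4 applies its estimates to (1.2). Section 5 contains final remarks, and the appendix verifies four explicit deformations.

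## 2. NOTATIONS AND PRELIMINARIES

The norm of a vector or a data triple is the Euclidean norm of all its entries. For a square matrix, $\|\cdot\|_2$ is the spectral norm and $\operatorname{adj}$ is the adjugate. We write $\langle x\rangle=(1+\|x\|^2)^{1/2}$. The letters $C$ and $\kappa$ denote absolute constants, which may change from line to line. The ball of radius $\tau$ about the origin of $\mathbb R^N$ is $\mathbb B_\tau$. If $\pi_j$ deletes the $j$th coordinate, then

$$\operatorname{vol}_{N-1}(\pi_j\mathbb B_\tau)\le\sqrt N\,\tau^{-1}\operatorname{vol}(\mathbb B_\tau).\tag{2.1}$$

We regard $K$ as the cone of squares of a Euclidean Jordan algebra $V$ of rank $r$, in coordinates that are orthonormal for the trace inner product [8]. For a second-order cone, this amounts to dividing the Jordan product of [20] by $\sqrt2$. Thus $\mathbb R^m=\mathbb R^p\times V$ and $\mathcal K^*=\mathbb R^p\times K$.

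The $V$-part of $z\in\mathbb R^m$ has a spectral decomposition $\sum_{i=1}^r\omega_ic_i$ with orthonormal primitive idempotents $c_i$. We call $z$ *singular* if some $\omega_i$ is zero. Let $S$ be the set of $z$ with exactly one zero spectral value, and let $c=c(z)$ be the corresponding idempotent. Denote by $s(z)$ the projection of $z$ onto $\mathcal K$, and put $\lambda(z)=s(z)-z$.

**Proposition 2.1.**

1. *The map $z\mapsto(s(z),\lambda(z))$ is a Lipschitz bijection onto the complementary pairs $\mathcal K\ni s\perp\lambda\in\mathcal K^*$. Strict complementarity holds exactly when $z$ is nonsingular.*
2. *At a nonsingular $z$, the map $s$ is analytic and $M=Ds(z)$ is symmetric, with $0\preceq M\preceq I$. We have $Mc_i=c_i$ if $\omega_i>0$ and $Mc_i=0$ if $\omega_i<0$. If $M(I-M)\dot z=0$, then $(s+tM\dot z,\ \lambda+t(M-I)\dot z)$ is a complementary pair for small $|t|$.*
3. *A simple spectral value $\omega_i$ and its idempotent are locally analytic in $z$, with $\nabla\omega_i=c_i$. The set $S$ is an analytic hypersurface on which $s,\lambda,c$ are analytic. The other singular points form a semialgebraic set of codimension at least two.*
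4. *For $z\in S$ we have $c^\top s=c^\top\lambda=0$. For $\eta\ge0$, the pairs associated with $z+\eta c$ and $z-\eta c$ are $(s+\eta c,\lambda)$ and $(s,\lambda+\eta c)$.*

*Proof.* Statements 1 and 4 follow from Moreau's decomposition and the formula $s(z)=\sum\max\{\omega_i,0\}c_i$.

By the calculus of Löwner operators [19], $s$ is analytic at nonsingular points. Its derivative vanishes on $\mathbb R^p$ and acts on the Peirce space $V_{ij}$ as the divided difference of $\max\{\cdot,0\}$ at $\omega_i,\omega_j$. This number lies strictly between zero and one exactly when $\omega_i\omega_j<0$. Hence, if $M(I-M)\dot z=0$, the two increments in statement 2 lie in the spans of the minimal faces containing $s$ and $\lambda$. This proves statement 2.

A simple spectral value is a simple root of the characteristic polynomial, and its idempotent is given by Lagrange interpolation. Its gradient is computed in [19]. Locally on $S$, the map $s$ is the Löwner operator of a function equal to the identity near the positive spectral values and to zero near the others. Finally, the Jordan frames form an algebraic set of dimension $\dim V-r$, so two zero spectral values leave at most $m-2$ parameters. $\square$

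The next two propositions use the area formula [7]. On a hypersurface $Y\subset\mathbb R^N$, derivatives are taken in orthonormal tangent bases and $dy$ is surface measure.

**Proposition 2.2.** *Let $F\colon[0,1]\times Y\to\mathbb R^N$ be $C^1$, let $E\subset Y$ be a Borel set, and let $\xi\sim\mathcal N(0,\sigma^2I)$. Suppose that $\Theta$ is nondecreasing and that*

$$\int_{\{y\in E:\ \|F(t,y)\|\le\tau\}}|\det[D_yF,\partial_tF]|\,dy\le\Theta(\tau)\operatorname{vol}(\mathbb B_\tau)$$

*for all $t$ and all $\tau\ge\sigma$. Then the expected number of solutions $(t,y)\in[0,1]\times E$ of $F(t,y)=\xi$ is at most $2\,\mathbb E\,\Theta(\sigma\max\{1,\chi\})$, where $\chi^2$ is chi-square with $N+2$ degrees of freedom.*

*Proof.* Let $\varphi(\|\cdot\|)$ be the density of $\xi$. By the area formula, the expectation equals

$$\int_0^1\int_E\varphi(\|F\|)\,|\det[D_yF,\partial_tF]|\,dy\,dt.$$

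Write $\varphi(\rho)=\int_\rho^\infty(-\varphi'(\tau))\,d\tau$. The function $-\varphi'(\tau)\operatorname{vol}(\mathbb B_\tau)$ is the density of $\sigma\chi$, so the radii $\tau\ge\sigma$ contribute at most $\mathbb E\,\Theta(\sigma\max\{1,\chi\})$. The smaller radii contribute at most $\varphi(0)\operatorname{vol}(\mathbb B_\sigma)\Theta(\sigma)\le\Theta(\sigma)$. $\square$

Let $\Phi\colon\mathbb R^N\to\mathbb R^N$ have $C^1$ restrictions to $Y$ and to an open set $\Omega$. For $E\subset Y$ and $v\in\mathbb R^N$, define

$$\mathcal A(E;v)=\int_E|\det[D(\Phi|_Y)(y),v]|\,dy.$$

For a unit vector $v$, this is the area of $\Phi(E)$ projected along $v$, counted with multiplicity.

**Proposition 2.3.** *Let $Y'$ be open in $Y$, let $E\subset Y'$ be a Borel set, and let $T\colon Y'\times[0,\varepsilon]\to\mathbb R^N$ be $C^1$ with $T(y,0)=y$. Assume that $\Phi(T(y,\eta))$ is a polynomial of degree at most two in $\eta$, with coefficients that are $C^1$ in $y$.*

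1. *Suppose that, outside a null subset of $E\times(0,\varepsilon)$, the map $T$ is a local diffeomorphism, has values in a Borel set $U\subset\Omega$, and takes each value at most $r$ times. Regard $\eta$ as a function of the image point through the local inverse. If $h\ge0$ is a Borel function and $|\nabla\eta^\top\operatorname{adj}(D\Phi)v|\le h$ at these image points, then*
$$\mathcal A(E;v)\le64N^2r\,\varepsilon^{-1}\int_Uh.$$
2. *Suppose that $T$ has values in $Y$, and that $T(\cdot,\eta)$ maps $E$ injectively into a Borel set $E'$ for every $\eta\in[\varepsilon/(32N^2),\varepsilon]$. Then $\mathcal A(E;v)\le64N^2\mathcal A(E';v)$.*

*Proof.* Let $q$ be a polynomial of degree at most $k$, and put $q_0=\max_{[0,\varepsilon]}|q|$. Markov's inequality [5] gives $|q'|\le2k^2q_0/\varepsilon$ on $[0,\varepsilon]$. Hence $|q|\ge q_0/2$ on a subinterval of length $\varepsilon/(4k^2)$, and

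$$|q(0)|\le\frac{16k^2}{\varepsilon}\int_{\varepsilon/(8k^2)}^{\varepsilon}|q(\eta)|\,d\eta.\tag{2.2}$$

Apply (2.2), with $k=2N$, to $q(\eta)=\det[D_y(\Phi\circ T)(y,\eta),v]$, and integrate over $E$.

In case 1, the chain rule and Cramer's rule give

$$q(\eta)=\det[D_yT,\operatorname{adj}(D\Phi)v]=\det(DT)\,\nabla\eta^\top\operatorname{adj}(D\Phi)v.$$

The first equality is clear for invertible $D\Phi$ and extends to all matrices by continuity. The area formula now proves the claim. In case 2, a change of variables on $Y$ gives $\int_E|q(\eta)|\,dy\le\mathcal A(E';v)$ for every $\eta$ in the range of integration. $\square$

## 3. GLOBAL SENSITIVITY RESULT FOR CONVEX CONIC PROGRAMS

Let the functions in (1.1) depend on $t\in[0,1]$. In this section $N=n+m$. With the normal map

$$\Psi_t(x,z)=\big(D_xg(t,x)^\top\lambda(z)-\nabla_xf(t,x);\ \ s(z)-g(t,x)\big)$$

(cf. [16]), the KKT conditions become $\Psi_t(x,z)=(b;a)$.

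**Assumptions (A)**

**(A1)** The functions $f$ and $g$ are $C^2$ in $(t,x)$, and $f(t,\cdot)-\lambda^\top g(t,\cdot)$ is convex for all $t$ and all $\lambda\in\mathcal K^*$.

**(A2)** Numbers $R>0$, $L\ge1$ and $\ell\ge0$ are given such that, for all $t$ and $\|x\|\le R$,
$$\|D_xg\|\le L,\qquad \|\partial_tg\|\le\ell,\qquad\|\partial_t\nabla_xf\|\le\ell,\qquad R\,\|\partial_tD_xg\|\le\ell .$$

**(A3)** The vector $(b;a)$ has distribution $\mathcal N(0,\sigma^2I)$, where $0<\sigma\le R$.

Let $\nu_R$ be the number of $t\in[0,1]$ at which strict complementarity fails for some KKT point with $\|x\|\le R$ and $\|\lambda\|\le R$.

**Theorem 3.1.** *Under Assumptions (A),*

$$\mathbb E\,\nu_R\le C\,N^7L^2R\,\ell\,\sigma^{-2}.$$

**Remark 3.1.** The theorem includes convex quadratic second-order cone programs in which all the data considered in [20] move, including the Hessian and the constraint matrices. Since only $(b,a)$ is random, the structure of these matrices is preserved.

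**Remark 3.2.** Suppose that on an interval of $t$ the KKT sets are nonempty, uniformly bounded and free of singular points. Each KKT set is connected, because the saddle points of the Lagrangian form a convex set. By compactness, the ranks of $s$ and $\lambda$ in every factor of $K$ are then constant on the interval. Thus singular values account for all changes of rank.

*Proof of Theorem 3.1.* There are four parts. In the first three, $t$ is fixed and omitted. Let $\Omega$ be the set of $(x,z)$ with $z$ nonsingular.

*Part 1. Two blocks of the adjugate are semidefinite.* At a point of $\Omega$, put $A=Dg(x)$, $W=\nabla^2_{xx}(f-\lambda^\top g)\succeq0$ and $\vartheta=\det D\Psi$. For $v=(v_b;v_a)$, define

$$(x_v;z_v)=\operatorname{adj}(D\Psi)v,\qquad s_v=Mz_v,\qquad\lambda_v=(M-I)z_v.$$

These vectors solve the linearized KKT system

$$A^\top\lambda_v-Wx_v=\vartheta v_b,\qquad s_v-Ax_v=\vartheta v_a,\tag{3.1}$$

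which corresponds to system (3.4) of [20]. Define square matrices $X$ and $\Lambda$ by

$$Xv_b=x_{(v_b;0)},\qquad\Lambda v_a=\lambda_{(0;v_a)}.$$

If $v_a=v_a'=0$, then (3.1) gives

$$\vartheta\,v_b^\top Xv_b'=-x_v^\top Wx_{v'}-z_v^\top M(I-M)z_{v'}.$$

If $v_b=v_b'=0$, the same right-hand side equals $\vartheta\,v_a^\top\Lambda v_a'$. Hence $X$ and $\Lambda$ are symmetric and semidefinite when $\vartheta\ne0$.

The same calculation shows that every $(\dot x;\dot z)\in\ker D\Psi$ satisfies

$$\dot x^\top W\dot x+\dot z^\top M(I-M)\dot z=0.\tag{3.2}$$

Replacing $W$ by $W+\delta I$ and $M$ by $(1-2\delta)M+\delta I$, with small $\delta>0$, therefore makes the matrix $D\Psi$ invertible. Letting $\delta\to0$ proves semidefiniteness also when $\vartheta=0$. Consequently,

$$\|X\|_2\le\sum_j|X_{jj}|,\qquad\|\Lambda\|_2\le\sum_j|\Lambda_{jj}|.\tag{3.3}$$

*Part 2. Integrals of these blocks.* Put $w=(x;\lambda(z))$, and let $\Psi^j$ be obtained from $\Psi$ by replacing its $j$th component by $w_j$. By cofactor expansion, the numbers $\det D\Psi^j$, $j=1,\dots,N$, are the diagonal entries of $X$ and $\Lambda$.

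We claim that $\Psi^j$ is injective on $\{\det D\Psi^j\ne0\}\subset\Omega$. For any two points $y=(x,z)$ and $y'=(x',z')$, we have

$$(w(y)-w(y'))^\top(\Psi(y)-\Psi(y'))\le0.\tag{3.4}$$

This follows from the monotonicity of the saddle gradient of $f-\lambda^\top g$, together with $(\lambda-\lambda')^\top(s-s')\le0$.

Suppose that $\Psi^j(y)=\Psi^j(y')$ and $\det D\Psi^j(y)\ne0$. Let $u$ be any vector with $u_j=0$. The inverse function theorem gives points $y_\delta\to y$ with $\Psi^j(y_\delta)=\Psi^j(y)+\delta u$. Since $w_j(y_\delta)=w_j(y')$, inequality (3.4) becomes

$$\delta\,(w(y_\delta)-w(y'))^\top u\le0.$$

Letting $\delta\to0$ from both sides shows that $w(y)=w(y')$. Both $s$ and $s'$ are then complementary to the same $\lambda$, so $\Psi^j$ is affine, and hence constant, on the segment $[y,y']$. Local injectivity gives $y=y'$, which proves the claim.

Now let $\mathcal U\subset\mathbb R^N$ be a ball, and let $\psi\ge0$ be an even function that is nonincreasing on $[0,\infty)$. The change of variables $\Psi^j$ gives

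$$\int_{\Omega\cap\Psi^{-1}(\mathcal U)}\psi(w_j)\,|\det D\Psi^j|\le\operatorname{vol}_{N-1}(\pi_j\mathcal U)\int_{\mathbb R}\psi .$$

Summing over $j$ and using (3.3), we obtain

$$\int_{\Omega\cap\Psi^{-1}(\mathcal U)}\Big(\psi(\|x\|)\|X\|_2+\psi(\|\lambda\|)\|\Lambda\|_2\Big)\le\sum_{j=1}^{n+m}\operatorname{vol}_{n+m-1}(\pi_j\mathcal U)\int_{\mathbb R}\psi .\tag{3.5}$$

This estimate uses only (A1).

*Part 3. The area of the singular data.* Take $\Phi=\Psi$, $Y=\mathbb R^n\times S$, $\varepsilon=\tau/(NL)$ and

$$E_\tau=\{y\in Y\mid\|x\|\le R,\ \|\lambda\|\le R,\ \|\Psi(y)\|\le\tau\}.$$

Define $T^\pm(x,z,\eta)=(x,z\pm\eta c(z))$. By Proposition 2.1(4),

$$\Psi(T^+(y,\eta))=\Psi(y)+\eta(0;c),\qquad\Psi(T^-(y,\eta))=\Psi(y)+\eta(Dg(x)^\top c;0).$$

Both expressions are affine in $\eta$. For $y\in E_\tau$ and $0<\eta\le\varepsilon$, the image points belong to $\Omega$ and satisfy

$$\|x\|\le R,\qquad\|\lambda\|\le R+\tau,\qquad\|\Psi\|\le\tau(1+1/N).$$

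Outside a null set of $(y,\eta)$, the number $\pm\eta$ is a simple spectral value of $z\pm\eta c$. Choosing this spectral value determines an analytic local inverse of $T^\pm$, and there are at most $r$ choices. The derivative of $\eta$ in the direction $(x_v;z_v)$ is $\pm c^\top z_v$.

For a unit vector $v=(v_b;0)$ we use $T^+$. At the image point $Mc=c$, so (3.1) gives

$$|c^\top z_v|=|c^\top s_v|=|c^\top Ax_v|\le L\|X\|_2.$$

For a unit vector $v=(0;v_a)$ we use $T^-$. There $Mc=0$, so

$$|c^\top z_v|=|c^\top\lambda_v|\le\|\Lambda\|_2.$$

Apply Proposition 2.3(1), and then (3.5) with $\psi$ the indicator function of $[-R-\tau,R+\tau]$. By (2.1) and $r\le N$, every coordinate vector $e_j$ satisfies

$$\mathcal A(E_\tau;e_j)\le CN^{11/2}L^2\,\frac{R+\tau}{\tau^2}\operatorname{vol}(\mathbb B_\tau).\tag{3.6}$$

*Part 4. Counting.* The triples $(t,x,z)$ with $z$ singular and $z\notin S$ form a set of dimension at most $N-1$. Its image under the locally Lipschitz map $(t,x,z)\mapsto\Psi_t(x,z)$ is a null set. Almost surely, therefore, all singular KKT points lie in $Y$.

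Put $F(t,y)=\Psi_t(y)$. By (A2), $\|\partial_tF\|\le3\ell$ when $\|x\|,\|\lambda\|\le R$. Hence

$$|\det[D_yF,\partial_tF]|\le3\ell\sum_j|\det[D_yF,e_j]|.$$

For $\tau\ge\sigma$ we have $(R+\tau)/\tau^2\le2R/\sigma^2$. By (3.6), Proposition 2.2 applies with the constant function $\Theta=CN^7L^2R\ell\sigma^{-2}$. $\square$

## 4. SMOOTHED COMPLEXITY OF THE SOLUTION PATH FOR QUADRATIC CONIC PROGRAMS

A path of data may approach infeasible or unbounded problems, and its KKT points may then become arbitrarily large. For (1.2) we handle this by perturbing $A$ as well. In this section the data are $\mathcal D=(A,b,a)\in\mathbb R^N$, where $N=mn+m+n$. The KKT conditions read $\Phi(A,x,z)=\mathcal D$, with

$$\Phi(A,x,z)=(A,\Psi_A(x,z)),\qquad\Psi_A(x,z)=\big(A^\top\lambda(z)-Hx;\ s(z)-Ax\big).$$

**Assumptions (B)**

**(B1)** The matrix $H\succeq0$ is fixed, $p\le n$ and $\dim\ker H\le m$.

**(B2)** The path $\gamma\colon[0,1]\to\mathbb R^N$ is $C^1$, with $\|\gamma(t)\|\le1$ and $\|\gamma'(t)\|\le\ell$.

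**(B3)** The data are $\mathcal D(t)=\gamma(t)+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I)$ and $0<\sigma\le1$.

**Remark 4.1.** The two inequalities in (B1) only exclude dimensions in which almost no data admit a KKT point. Feasibility, boundedness and constraint qualifications are not assumed.

Let $\nu$ be the number of singular values $t\in[0,1]$, and define $\nu_R$ as in Section 3. Call $t$ *regular* if the KKT point exists, is unique, is strictly complementary, and has an invertible Jacobian $D\Psi_A$. By the implicit function theorem and convexity, the KKT point is then locally a unique analytic function of the data. In particular, the differentiability conclusion of [20, Theorem 3.1] holds.

**Theorem 4.1.** *Let Assumptions (B) hold. In statements 1 and 2, assume also that either $\mu I\preceq H\preceq I$ with $\mu>0$, or $H=0$ and $\mu:=1$. There is an absolute constant $\kappa$ with the following properties.*

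1. *If the matrix part of $\gamma$ is constant, then*
$$\mathbb E\,\nu\le N^\kappa\ell\,\sigma^{-2}\log\frac N{\sigma\mu}.$$
2. *For arbitrary $\gamma$, we have $\mathbb E\,\nu\le\ell\,(N/(\sigma\mu))^\kappa$.*
3. *For arbitrary $H\succeq0$, if the matrix part of $\gamma$ is constant, then $\mathbb E\,\nu_R\le N^\kappa\ell\,\sigma^{-2}\log R$ for all $R\ge2$.*
4. *Almost surely, every $t$ admitting a KKT point is regular or singular. If $\gamma$ is affine with constant matrix part, then the regular values form at most $\nu+1$ intervals. On each of them, the solution and the multiplier are analytic in $t$.*

**Remark 4.2.** For linear programs, every breakpoint of the solution path is a singular value, so statement 1 is a shadow bound. The bounds of [6], [3] are sharper in that special case, and the classical model of [18] leaves the objective unperturbed. The contribution here is the passage to nonpolyhedral cones, with quadratic objectives and moving constraint matrices allowed.

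We first prove statement 4.

**Lemma 4.1.** *Statement 4 of Theorem 4.1 holds.*

*Proof.* The KKT triples $(x,s,\lambda)$ of given data form a closed convex set $\mathcal Z$. Suppose that $\mathcal Z$ contains a line with direction $(\dot x,\dot s,\dot\lambda)$. Since $K$ is pointed, $\dot s$ and the $V$-part of $\dot\lambda$ vanish. The equations $A\dot x=0$ and $H\dot x=A^\top\dot\lambda$ then give $H\dot x=0$ and $A^\top\dot\lambda=0$. The KKT equations further give $b^\top\dot x=0$ and $a^\top\dot\lambda=0$.

Thus either the matrix $(A;b^\top)$ is not injective on $\ker H$, or the first $p$ rows of $[A,a]$ are dependent. By (B1), both conditions define algebraic sets of codimension at least two. The path $\mathcal D(t)$ avoids them almost surely.

A nonempty $\mathcal Z$ therefore has an extreme point. Suppose that $t$ is not singular, so that this point is strictly complementary, and let $(\dot x;\dot z)\in\ker D\Psi_A$. By (3.2) and Proposition 2.1(2), a small displacement by $(\dot x,M\dot z,(M-I)\dot z)$ in either direction stays in $\mathcal Z$. Extremality forces $(\dot x;\dot z)=0$. Hence $D\Psi_A$ is invertible and the point is isolated. By convexity it is the only point of $\mathcal Z$, so $t$ is regular.

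For fixed $A$, a KKT point exists exactly when $-(b;a)$ is in the range of the maximal monotone operator

$$(x,\lambda)\mapsto(Hx-A^\top\lambda;\ Ax+N_{\mathcal K^*}(\lambda)),$$

where $N_{\mathcal K^*}$ is the normal cone. The interior of the range of such an operator is convex [17, Theorem 12.41]. An affine path meets it in an interval of parameters, and this interval contains all regular values. Every nonsingular value in the interval is regular, which proves the last assertion. $\square$

For the area estimates, fix $\bar{\mathcal D}$ with $\|\bar{\mathcal D}\|\le1$, and fix $\tau\ge\sigma$. Put

$$\mathcal B_k=\bar{\mathcal D}+\mathbb B_{\tau(1+k/N)}\quad(k=0,1,2,3),\qquad B=1+2\tau .$$

Since $N\ge3$, all data in $\mathcal B_3$ have norm at most $B$. Also $\operatorname{vol}(\mathcal B_3)\le C\operatorname{vol}(\mathbb B_\tau)$. Let $Y=\mathbb R^{m\times n}\times\mathbb R^n\times S$ and

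$$E(R)=\{y\in Y\mid\Phi(y)\in\mathcal B_2,\ \|x\|\le R,\ \|\lambda\|\le R\}.$$

The next lemma improves the factor $R$ in (3.6) to $\log R$. The reason is that a small change of $A$ can absorb a change of the slack proportional to $\|x\|$, or of the multiplier proportional to $\|\lambda\|$.

**Lemma 4.2.** *Let $H\succeq0$ and $R\ge2$. If the matrix part of $v$ is zero, then*

$$\mathcal A(E(R);v)\le(NB)^\kappa\,\tau^{-2}(\log R)\,\|v\|\operatorname{vol}(\mathbb B_\tau).\tag{4.1}$$

*For general $v$, the same estimate holds with an additional factor $R$.*

*Proof.* Let $\varepsilon=\tau/(2NB)<1$. By linearity of the determinant in $v$, it suffices to prove (4.1) for unit vectors with only a $b$-part or only an $a$-part. For such vectors, the block triangular form of $D\Phi$ gives $\operatorname{adj}(D\Phi)v=(0,x_v,z_v)$, in the notation of (3.1).

For a $b$-direction, take

$$T(y,\eta)=(A',x,z')=\Big(A+\eta\frac{cx^\top}{\langle x\rangle},\ x,\ z+\eta\langle x\rangle c\Big).$$

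Since $c^\top\lambda=0$, the new vectors are $b'=b$ and $a'=a+\eta c/\langle x\rangle$. The data are affine in $\eta$ and move by a distance $\eta$. At the image point, $\eta=\omega/\langle x\rangle$, where $\omega$ is the spectral value of $z'$ belonging to $c$. Since $c^\top z_v=c^\top A'x_v$,

$$|\nabla\eta^\top\operatorname{adj}(D\Phi)v|=\Big|\frac{c^\top A'x_v}{\langle x\rangle}-\eta\frac{x^\top x_v}{\langle x\rangle^2}\Big|\le\frac{2B\|X\|_2}{\langle x\rangle}.\tag{4.2}$$

For an $a$-direction, take

$$T(y,\eta)=(A',x,z')=\Big(\Big(I-\eta\frac{\lambda c^\top}{\langle\lambda\rangle}\Big)A,\ x,\ z-\eta\langle\lambda\rangle c\Big).$$

The new multiplier is $\lambda'=\lambda+\eta\langle\lambda\rangle c$. Using $c^\top\lambda=c^\top s=0$, we find

$$b'=b+\eta\frac{A^\top c}{\langle\lambda\rangle},\qquad a'=a-\eta\frac{(c^\top a)\lambda}{\langle\lambda\rangle}.$$

The data are again affine in $\eta$ and move by at most $\eta B$. Now $\eta=|\omega|/\langle\lambda\rangle$, where $\langle\lambda\rangle^2=\langle\lambda'\rangle^2-\omega^2$. In the direction $(0,x_v,z_v)$, the derivatives of $|\omega|$ and $\langle\lambda\rangle$ are $c^\top\lambda_v$ and $\lambda^\top\lambda_v/\langle\lambda\rangle$. Since $\langle\lambda'\rangle\le\sqrt2\langle\lambda\rangle$,

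$$|\nabla\eta^\top\operatorname{adj}(D\Phi)v|\le\frac{(1+\eta)\|\Lambda\|_2}{\langle\lambda\rangle}\le\frac{3\|\Lambda\|_2}{\langle\lambda'\rangle}.\tag{4.3}$$

In both cases, $\omega$ is simple outside a null set of $(y,\eta)$. The image point and the choice of $\omega$ determine $c,z,\eta$ and $A$ analytically. In the second case this uses

$$(I-\eta\lambda c^\top/\langle\lambda\rangle)^{-1}=I+\eta\lambda c^\top/\langle\lambda\rangle .$$

Thus $T$ is a local diffeomorphism of multiplicity at most $r$ outside a null set.

The images of $E(R)\times(0,\varepsilon)$ have data in $\mathcal B_3$, and their solutions and multipliers have norm at most $2R$. Apply (3.5) to each section of $\mathcal B_3$ with fixed matrix, taking $\psi(u)=\langle u\rangle^{-1}$ for $|u|\le2R$ and $\psi(u)=0$ otherwise. Then integrate over the matrix. By (2.1), the integrals of the bounds in (4.2) and (4.3) are at most

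$$CBN^{3/2}\tau^{-1}(\log R)\operatorname{vol}(\mathbb B_\tau).$$

Proposition 2.3(1) gives (4.1).

Finally, the vector $(\Delta A,\Delta A^\top\lambda,-\Delta Ax)$ belongs to the range of $D(\Phi|_Y)$. In the determinant, the direction $(\Delta A,0,0)$ can therefore be replaced by $(0,-\Delta A^\top\lambda,\Delta Ax)$. On $E(R)$, the entries of this vector are at most $R\|\Delta A\|$ in absolute value. Expanding it in coordinate vectors proves the last assertion. $\square$

We now show that the area contributed by large KKT points is controlled by the area contributed by points of polynomial size.

**Lemma 4.3.** *Let $H$ and $\mu$ be as in statements 1 and 2 of Theorem 4.1. There is a number $R_2$, with $2\le R_2\le(NB/(\sigma\mu))^\kappa$, such that for every $v$,*

$$\mathcal A(Y\cap\Phi^{-1}(\mathcal B_0);v)\le CN^4\,\mathcal A(E(R_2);v).$$

*Proof.* We use deformations of the form

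$$T(y,\eta)=\big(A+\Delta A,\ x/\alpha,\ s/\alpha-\lambda/\beta\big),\qquad\alpha,\beta\ge1.\tag{4.4}$$

They preserve the zero spectral value, so they take values in $Y$. Put

$$\rho=(\|x\|^{-1}+\|\lambda\|^{-1})^{-1},\qquad\Gamma=2B/\mu ,$$

and let $R_1\ge1$. The four cases needed are the following.

| Case | Conditions | $\alpha$ | $\beta$ | $G$ | Bound at the image |
|---|---|---|---|---|---|
| I | $H=0$, $x\ne0$, $\lambda\ne0$ | $1+\eta\rho$ | $\alpha$ | $2$ | $\min\{\Vert x'\Vert,\Vert\lambda'\Vert\}\le2/\eta$ |
| II | $H\succ0$, $\Vert x\Vert\ge\Gamma$ | $1+\eta\Vert x\Vert$ | $\alpha^2$ | $7\Gamma$ | $\Vert x'\Vert\le1/\eta$ |
| III | $H=0$, $x\ne0$, $\Vert\lambda\Vert\le R_1$ | $1+\eta\Vert x\Vert$ | $1$ | $(1+R_1)^2$ | $\Vert x'\Vert\le1/\eta$ |
| IV | $\lambda\ne0$, $\Vert x\Vert\le R_1$ | $1$ | $1+\eta\Vert\lambda\Vert$ | $(1+R_1)^2$ | $\Vert\lambda'\Vert\le1/\eta$ |

The last column follows directly from (4.4). Lemma 6.1 in the appendix provides $\Delta A$ for which the change $\Delta\mathcal D$ of the data has the following properties, for $\|\mathcal D\|\le B$ and $0\le\eta\le1$.

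(a) It is a polynomial of degree at most two in $\eta$, with $C^1$ coefficients, and it vanishes at $\eta=0$.

(b) It satisfies $\|\Delta\mathcal D\|\le\eta G(\|\mathcal D\|+1)$. For fixed $(x,z,\eta)$, it is an affine function of $\mathcal D$ with Lipschitz constant at most $\eta G$.

Take $\varepsilon=\tau/(2NBG)$. Then the data move by at most $\tau/N$.

Each $T(\cdot,\eta)$ is injective on the set under consideration. Indeed, the reciprocal of $\rho$, $\|x\|$ or $\|\lambda\|$, according to the case, increases by exactly $\eta$. So the image determines $\alpha$, $\beta$ and $(x,z)$. It then determines $\mathcal D$ by (b), because $\eta G<1$.

Proposition 2.3(2) therefore applies. For $\eta\ge\varepsilon/(32N^2)$, the bound in the last column is at most

$$\mathcal R(G):=128N^3BG/\tau\ \ge G.$$

If $H=0$, put $R_1=\mathcal R(2)$ and

$$E_1=\{y\in Y\mid\Phi(y)\in\mathcal B_1,\ \min\{\|x\|,\|\lambda\|\}\le R_1\}.$$

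If $H\succ0$, put $R_1=\mathcal R(7\Gamma)$ and

$$E_1=\{y\in Y\mid\Phi(y)\in\mathcal B_1,\ \|x\|\le R_1\}.$$

Applying case I or II to $(Y\cap\Phi^{-1}(\mathcal B_0))\setminus E_1$ gives

$$\mathcal A(Y\cap\Phi^{-1}(\mathcal B_0);v)\le(1+64N^2)\,\mathcal A(E_1;v).$$

Next put $R_2=\mathcal R((1+R_1)^2)$. Every point of $E_1\setminus E(R_2)$ falls under case III or IV, and the variable already bounded by $R_1$ is left unchanged. Hence

$$\mathcal A(E_1;v)\le(1+128N^2)\,\mathcal A(E(R_2);v).$$

The bound on $R_2$ follows from its definition and $\tau\ge\sigma$. $\square$

*Proof of Theorem 4.1.* Statement 4 is Lemma 4.1. As in Part 4 of the proof of Theorem 3.1, almost surely all singular KKT points along the path lie in $Y$. Thus $\nu$ is at most the number of solutions of

$$F(t,y):=\Phi(y)-\gamma(t)=\xi,\qquad(t,y)\in[0,1]\times Y.$$

Use Lemmas 4.2 and 4.3 with $\bar{\mathcal D}=\gamma(t)$ and $v=\gamma'(t)$. For statement 3, use Lemma 4.2 alone and restrict to $\|x\|,\|\lambda\|\le R$. The hypothesis of Proposition 2.2 then holds, for statements 1, 2 and 3 respectively, with $\Theta(\tau)$ equal to

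$$(NB)^\kappa\,\ell\sigma^{-2}\log\frac{NB}{\sigma\mu},\qquad\ell\Big(\frac{NB}{\sigma\mu}\Big)^\kappa,\qquad(NB)^\kappa\,\ell\sigma^{-2}\log R .$$

These functions are nondecreasing, since $B=1+2\tau$. Moreover, $\log(NB/(\sigma\mu))\le B\log(N/(\sigma\mu))$. For $\tau=\sigma\max\{1,\chi\}$, each fixed moment of $B$ is bounded by a fixed power of $N$. Proposition 2.2 now gives the three estimates. $\square$

## 5. FINAL REMARKS

For normalized linear and strictly convex quadratic conic programs with Gaussian-perturbed data, the solution path along a segment of objective vectors and right-hand sides has polynomially many analytic pieces in expectation. The estimates are linear in the speed $\ell$, so they also bound the probability that a short prescribed change of the data meets any singular value. We have not optimized the powers of the dimension.

Three questions remain open. For a nonzero singular Hessian, our bound retains the factor $\log R$. The nonconvex programs allowed in [20] are not covered, because (3.3) and (3.4) use convexity. Finally, we count the pieces of the path, and we do not bound the number of Newton or SQP steps needed to follow a curved piece.

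## 6. APPENDIX: THE DEFORMATIONS IN LEMMA 4.3

**Lemma 6.1.** *In each of the cases I–IV, there is a choice of $\Delta A$ in (4.4) with properties (a) and (b).*

*Proof.* The triple $(x/\alpha,s/\alpha,\lambda/\beta)$ is a KKT triple for $\mathcal D+(\Delta A,\Delta b,\Delta a)$ exactly when

$$\Delta A\,x+\alpha\Delta a=(1-\alpha)a,\qquad\Delta A^\top\lambda-\beta\Delta b=(\beta-1)b+(\beta/\alpha-1)Hx.\tag{6.1}$$

Complementarity at the original point gives

$$a^\top\lambda+b^\top x+x^\top Hx=0.\tag{6.2}$$

For $x\ne0$ and $\lambda\ne0$, define

$$Z(u,w)=\Big(I-\frac{\lambda\lambda^\top}{\|\lambda\|^2}\Big)\frac{ux^\top}{\|x\|^2}+\frac{\lambda w^\top}{\|\lambda\|^2}.$$

Then $Z^\top\lambda=w$ and $\|Z\|\le\|u\|/\|x\|+\|w\|/\|\lambda\|$. If $\lambda^\top u=x^\top w$, we also have $Zx=u$.

*Case I.* Take $\Delta a=0$, $\Delta b=0$ and $\Delta A=Z(-\eta\rho a,\eta\rho b)$. The condition $\lambda^\top u=x^\top w$ follows from (6.2), so (6.1) holds. Since $\rho\le\min\{\|x\|,\|\lambda\|\}$, we have $\|\Delta\mathcal D\|\le2\eta\|\mathcal D\|$.

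*Case II.* By (6.2), $\mu\|x\|^2\le B\|\lambda\|+B\|x\|$. Together with $\|x\|\ge\Gamma$, this gives $\|x\|^2\le\Gamma\|\lambda\|$. Take

$$\Delta b=0,\qquad\Delta a=-(\alpha-1)\frac{(b^\top x)\lambda}{\|\lambda\|^2},\qquad\Delta A=Z(u,w),$$

where

$$u=(1-\alpha)a-\alpha\Delta a,\qquad w=(\alpha^2-1)b+(\alpha-1)Hx.$$

By (6.2),

$$\lambda^\top u=(\alpha-1)(b^\top x+x^\top Hx)+\alpha(\alpha-1)b^\top x=x^\top w,$$

so (6.1) holds. Using $\alpha\le2\|x\|$, $\|x\|\ge1$ and $H\preceq I$, we obtain

$$\|\Delta a\|\le\eta\Gamma\|b\|,\qquad\frac{\|u\|}{\|x\|}\le\eta\|a\|+2\eta\Gamma\|b\|,\qquad\frac{\|w\|}{\|\lambda\|}\le3\eta\Gamma\|b\|+\eta\Gamma .$$

Thus $\|\Delta\mathcal D\|\le7\eta\Gamma(\|\mathcal D\|+1)$.

*Case III.* Take

$$\Delta A=-\eta\frac{ax^\top}{\|x\|},\qquad\Delta a=0,\qquad\Delta b=\Delta A^\top\lambda .$$

Then (6.1) holds and $\|\Delta\mathcal D\|\le\eta(1+R_1)\|\mathcal D\|$.

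*Case IV.* Take

$$\Delta A=\eta\frac{\lambda(b+Hx)^\top}{\|\lambda\|},\qquad\Delta a=-\Delta A\,x,\qquad\Delta b=0 .$$

Then (6.1) holds and $\|\Delta\mathcal D\|\le\eta(1+R_1)(\|\mathcal D\|+R_1)$.

In each case, the formulas are smooth and satisfy (6.1) on the open subset of $Y$ where their denominators are nonzero. They have degree at most two in $\eta$ and vanish at $\eta=0$, which proves (a). For fixed $(x,z,\eta)$ they are affine in $\mathcal D$. The same estimates, with the terms containing $Hx$ omitted, bound their linear parts. This proves (b). $\square$
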